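\documentclass[a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathbb L}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\BL}[1]{\|#1\|_{BL}^*}
\newcommand{\TV}[1]{\|#1\|_{\rm TV}}
\newcommand{\EN}[1]{\|#1\|_{\mathcal E}}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{#1:}\ }
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Resolution limits of the Beurling-LASSO for Gaussian mixtures with unknown diagonal covariances:\\ factor analysis and an iterated logarithm}
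\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Beurling-LASSO (BLASSO) estimates a Gaussian mixture with unknown diagonal covariances through a convex program. Its guarantees for parameter recovery require well-separated components. We ask how close the components may be, and find that the answer depends on the \emph{directions} in which they differ. Consider a target whose components share a covariance, a fact unknown to the estimator. If the standardized differences of the means lie in the kernel of a correlation matrix, no separation is needed and the error is polynomial in the noise level. Otherwise the resolution is only logarithmic in the regularization parameter $\kappa$, and on tighter clusters the BLASSO performs minimum trace factor analysis. For two components that differ in direction $v$, the condition is the polygon inequality $2\|v\|_\infty\le\|v\|_1$. When it fails, we prove a sharp phase transition at separation $c(v)\ln\ln\ln(1/\kappa)/\sqrt{\ln(1/\kappa)}$ and determine $c(v)$. Above this threshold both components are recovered. Just below it, the lighter one merges with an equal mass of the other at their midpoint.
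\end{abstract}

\section{Introduction}
This paper determines when a convex estimator of Gaussian mixtures can tell nearby components apart. We begin with the estimator and with the experiment that prompts the question.

\paragraph{The BLASSO for Gaussian mixtures}
The BLASSO \cite{DG,DP} fits a measure to data by least squares with a total variation penalty. Giard, De Castro and Marteau \cite{GDM} adapted it to mixtures in which the number of components, the means and the diagonal covariances are all unknown. They proved nearly parametric rates when the components are separated by a large multiple of their widths. Giard, De Castro, Denis and Marteau \cite{GDDM} solve the same problem by Riemannian particle descent, and use the same separation to establish local exponential convergence. In dimension one, they also observe that two components of equal variance are no longer recovered once their width is comparable to half their distance. A thousand times more data then brings little improvement.

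\paragraph{Close components and their direction}
The penalty of \cite{GDM,GDDM} charges less for a wide Gaussian than for a narrow one. The estimator thus gains from converting the spread of a cluster of means into variance. A diagonal covariance, however, cannot absorb correlations between coordinates. This leads to our question: \emph{which configurations of close means does the BLASSO resolve, and down to what scale?}

\paragraph{Related works}
Positive Gaussian spikes of known width on the line need no separation \cite{SRR}, and the admissible noise is polynomial in their distance \cite{DDP}. The support stability of two spikes of known shape is studied in \cite{FC}. The closest work with unknown widths is that of Poon and Peyr\'e \cite{PP}. They report numerically that, for two colliding univariate Gaussians, the limiting pre-certificate is non-degenerate when the means differ by less than the standard deviations do. Equal variances lie outside this range. Moreover, the failure of a pre-certificate does not tell what the estimator returns.

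The statistical problem itself has polynomial complexity. The heat equation slows down the rates \cite{HN}, but of the order of $\Delta^{-12}$ observations suffice for two components at distance $\Delta$ \cite{HP}. Polynomial bounds for any prescribed maximal number of components are given in \cite{WY,NLRH}.

The condition that we find comes from minimum trace factor analysis (MTFA). Saunderson, Chandrasekaran, Parrilo and Willsky \cite{SCPW} showed that exactness of MTFA, realizability of a subspace by a correlation matrix, and ellipsoid fitting are equivalent. We know of no earlier link between these problems and the BLASSO. Our proofs also borrow the Appell transform of positive solutions of the heat equation \cite{Wid}, mixtures of exponential martingales as used for the law of the iterated logarithm \cite{RS}, and moment comparison \cite{WY}.

\paragraph{Outline of the paper and main results}
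Section \ref{sec:pb} sets up the problem and recalls what a realizable subspace is. Section \ref{sec:th} contains three results. If the means span a realizable subspace, the error is polynomial without any separation (Theorem \ref{th:poly}). If they do not, the resolution is logarithmic (Theorem \ref{th:log}). For two components we locate the transition exactly and identify the estimator on each side (Theorem \ref{th:sharp}). Section \ref{sec:stat} translates these results into sample sizes, and Section \ref{sec:disc} discusses their limits. The proofs are in the appendix.

\section{Optimization problem}\label{sec:pb}
\subsection{Framework}
\paragraph{Functional framework}
Let $\varphi_s$ be the density of $\mathcal N(0,\diag s)$ on $\R^d$. Operations on vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. Fix $0<\tau\le u_{\min}<u_{\max}$, and let $\X$ be a compact subset of the strip $\X_\infty=\R^d\times[u_{\min},u_{\max}]^d$. Let $\LL$ be the reproducing kernel Hilbert space of $\varphi_{\tau^2}$. The problem of \cite{GDM,GDDM} is
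\begin{equation}\label{eq:P}\tag{$\mathcal P_\kappa$}
\min_{\mu\in\mathcal M(\X)^+}\ \tfrac12\|\Psi\mu-y\|_\LL^2+\kappa\TV{\mu},
\qquad \Psi\delta_{(t,u)}=\frac{\varphi_{u^2+\tau^2}(\cdot-t)}{W(u)},
\end{equation}
where $W(u)=\prod_i(2\pi(2u_i^2+\tau^2))^{-1/4}$. The mixing measure encoded by $\mu$ is $\nu=\mu/W$.

The target is a probability measure $\nu^0=\sum_{j=1}^ka_j\delta_{(t_j^0,u^0)}$ on $\X$, where $u^0\in(u_{\min},u_{\max})^d$ is fixed. We observe $y=\Psi(W\nu^0)+b$ with $b\in\LL$, and we set
\[
\varepsilon=\kappa+\|b\|_\LL^2/\kappa,\qquad \Lambda=\sqrt{\ln(1/\kappa)} .
\]

\paragraph{Standardized variables}
Let $\ell_i^2=(u_i^0)^2+\tau^2/2$. From now on we measure $t_i$ in units of $\ell_i$, and we replace $u_i$ by $s_i=(u_i^2+\tau^2/2)/\ell_i^2$. The target then sits at $s=\one$, and the smallest allowed value of $s_i$ is
\[
r_i^2=\frac{2u_{\min}^2+\tau^2}{2(u_i^0)^2+\tau^2},\qquad 0<r_i<1 .
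\]
The map $g\mapsto\varphi_{\tau^2/2}*g$ is an isometry from $L^2(\R^d)$ onto $\LL$. Hence \eqref{eq:P} amounts to minimizing
\[
J(\nu)=\tfrac12\|G\nu-Y\|_2^2+\kappa\int w\dd\nu,\qquad
G\nu=\int\varphi_s(\cdot-t)\dd\nu(t,s),\qquad w(s)=4\prod_is_i^{-1/4},
\]
with $Y=G\nu^0+b$ and $b\in L^2$. This reduction multiplies $\kappa$ and $\|b\|$ by fixed constants, which affects only the unspecified constants below, so we keep the same letters. We write $\nu^\star$ for any minimizer.

Errors are measured in the dual bounded-Lipschitz norm: $\BL{\nu}$ is the supremum of $\int f\dd\nu$ over the $1$-Lipschitz functions $f(t,s)$ with $|f|\le1$.

\subsection{Realizable subspaces}
\begin{definition}
For a subspace $V\subset\R^d$, let $\mathcal K_V=\{\diag Q: Q\succeq0,\ QV=0\}\subset\R^d$. The subspace is \emph{realizable} if $\one\in\mathcal K_V$, that is, if it lies in the kernel of a correlation matrix. We call it \emph{strictly realizable} if $\one$ is an interior point of $\mathcal K_V$.
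\end{definition}

Two criteria are known \cite[Theorems 3.4 and 4.2]{SCPW}. A line $\R v$ is realizable if and only if
\begin{equation}\label{eq:polygon}
2\|v\|_\infty\le\|v\|_1,
\end{equation}
a result going back to Ledermann and to Delorme and Poljak. A subspace is realizable if its orthogonal projector $P_V$ has all diagonal entries smaller than $1/2$. Strict inequality in \eqref{eq:polygon} and the second criterion both survive small diagonal rescalings, so each implies strict realizability.

For a matrix $\Sigma\succeq0$ with range $V$, MTFA is the program
\begin{equation}\label{eq:mtfa}
\max\{\tr D: D\text{ diagonal},\ D\preceq\Sigma\}.
\end{equation}
It has a unique solution $D^\star$ \cite{DS}. One has $\tr D^\star>0$ exactly when $V$ is not realizable \cite[Proposition 3.1]{SCPW}.

\section{Theoretical analysis of the resolution limit}\label{sec:th}
\subsection{Polynomial rates without separation}
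After a translation, the means lie in the span of their differences. The following theorem is proved in Appendix \ref{app:poly}.

\begin{theorem}[Realizable means]\label{th:poly}
Let $V$ be realizable, and assume that $t_j^0\in V$ and $|t_j^0|\le R$ for all $j$. There exist $C,A$, depending only on $d,k,R,V,\tau,u^0,u_{\min},u_{\max}$, with the following property. If $\varepsilon\le1/3$, every $\nu\in\mathcal M(\X)^+$ with $J(\nu)\le J(\nu^0)$ satisfies
\[
\BL{\nu-\nu^0}\le C\Lambda^A\varepsilon^{1/(4k)} .
\]
If $V$ is strictly realizable, the exponent $1/(4k)$ can be replaced by $1/(2k)$.
\end{theorem}

No lower bound on the weights or on the distances is involved. The result also covers any output of a particle method whose objective value is at most that of the target.

\subsection{Logarithmic resolution and factor analysis}
To see that realizability is necessary, we let the means cluster slowly as $\kappa\to0$.

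\begin{assumption}[Clustered regime]\label{as}
The means are $t_j^0=\Delta z_j$. The probability measure $\Pi=\sum_ja_j\delta_{z_j}$ is fixed, it has $k\ge2$ atoms, and their convex hull contains $0$. We consider a sequence of problems along which $\kappa\to0$, $\Delta\to0$, and
\begin{enumerate}
\item $\ln\Delta/\ln\kappa\to0$;
\item $\varepsilon\le\kappa^{a_0}$ for some fixed $a_0>0$;
\item $\X$ contains the compact set $\{x\in\X_\infty:\langle y,\Psi\delta_x\rangle_\LL\ge\kappa\}$.
\end{enumerate}
The target is \emph{resolved} if $\BL{\nu^\star-\nu^0}=o(\Delta)$, and \emph{unresolved} if $\liminf\BL{\nu^\star-\nu^0}/\Delta>0$.
\end{assumption}

Item 2 allows $b=0$. Item 3 ensures that the bounds placed on the means do not affect the solution.

\begin{theorem}[Non-realizable means]\label{th:log}
Let Assumption \ref{as} hold. Let $\Sigma$ be the covariance of $\Pi$, and suppose that its range is not realizable.
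\begin{enumerate}
\item[(i)] If $\Lambda\Delta=O(1)$, the target is unresolved.
\item[(ii)] If $\Lambda\Delta\to0$, the excess variance converges to the solution of \eqref{eq:mtfa}:
\[
\Delta^{-2}\diag\int(s-\one)\dd\nu^\star\longrightarrow D^\star .
\]
\item[(iii)] If $\Lambda\Delta^{2k-1}\to\infty$, the target is resolved.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:log}. By Theorem \ref{th:poly}, realizable means are always resolved under Assumption \ref{as}. A polynomial rate without separation therefore holds on $V$ if and only if $V$ is realizable.

\begin{remark}[Random means]
The ellipsoid fitting conjecture was proved in 2026 \cite{MW,CPTX,KS}. By \cite[Proposition 3.1]{SCPW}, it says that a uniformly random subspace of $\R^d$ becomes realizable at codimension $(2+o(1))\sqrt d$, with probability tending to one. For standard Gaussian $z_j$, the boundary between Theorems \ref{th:poly} and \ref{th:log} thus lies at $k=d-(2+o(1))\sqrt d$ components. Our constants are not uniform in $d$.
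\end{remark}

\subsection{Sharp threshold for two components}
Let $\Pi=a_+\delta_v+a_-\delta_{-v}$ with $a_+\ge a_->0$, where $v$ violates \eqref{eq:polygon}. This is always the case when $d=1$. Define
\begin{align}
\EN{\xi}^2&=\sum_i\frac{(1-r_i^2)\artanh r_i}{r_i}\,\xi_i^2,\notag\\
\gamma(v)&=\max\big\{\tr D: D\text{ diagonal},\ \xi^TD\xi\le\EN{\xi}\,|\xi\cdot v|\ \ \forall\xi\in\R^d\big\}.\label{eq:gamma}
\end{align}
The maximum is attained, since the constraint bounds each $D_{ii}$ from above. It is positive, since a small multiple of the MTFA solution for $vv^T$ is feasible. For the first coordinate vector $v$, one finds $\gamma(v)^2=(1-r_1^2)\artanh(r_1)/r_1$.

\begin{theorem}[Sharp phase transition]\label{th:sharp}
Let Assumption \ref{as} hold with $\Pi$ as above, and set
\[
\Delta_\kappa=\frac{4\gamma(v)}{\|v\|_1^2}\;\frac{\ln\ln\ln(1/\kappa)}{\sqrt{\ln(1/\kappa)}} .
\]
Suppose that $\Delta/\Delta_\kappa\to\theta\in[0,+\infty]$.
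\step{Above the threshold} If $\theta>1$, the target is resolved.
\step{Below the threshold} If $\theta<1$, the target is unresolved. If $0<\theta<1$, then
\[
\BL{\nu^\star-2a_-\delta_{(0,\one)}-(a_+-a_-)\delta_{(\Delta v,\one)}}=o(\Delta).
\]
\end{theorem}

The proof is in Appendix \ref{app:sharp}. The transition is discontinuous. With equal weights, the rescaled estimator jumps at $\theta=1$ from the two true atoms to a single one.

\begin{remark}[Origin of the threshold]
We describe the mechanism informally for $d=1$, $v=1$ and equal weights. The data constrain the Laplace transform of the mixture for arguments up to $\Lambda/\gamma$. This lets an atom at the midpoint widen by $2\gamma\Delta/\Lambda$, which lowers the penalty by that amount. The missing variance, about $\Delta^2$, must be carried by distant atoms of vanishing mass. These must be narrower than the target, and the cheapest ones lie near the boundary of the law of the iterated logarithm, $t^2=2(1-s)\ln\ln(1/\Delta)$. They cost $\Delta^2/(2\ln\ln(1/\Delta))$. Gain and cost balance at $\Delta_\kappa$.
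\end{remark}

\section{Statistical consequences}\label{sec:stat}
Let $y=\frac1n\sum_{i\le n}\varphi_{\tau^2}(\cdot-X_i)$, where the $X_i$ are drawn independently from the target mixture. Item 3 of Assumption \ref{as} holds as soon as $\X$ contains all points of $\X_\infty$ whose mean is within $C\Lambda$ of the data, for a suitable constant $C$.

\begin{corollary}\label{cor}
\textup{(i)} In the setting of Theorem \ref{th:poly} with $\kappa\asymp n^{-1/2}$, the error is $O_P((\ln n)^An^{-1/(8k)})$. It is $O_P((\ln n)^An^{-1/(4k)})$ if $V$ is strictly realizable.

\textup{(ii)} Let $\kappa=n^{-\alpha+o(1)}$ with $0<\alpha<1$. Under items 1 and 3 of Assumption \ref{as}, Theorems \ref{th:log} and \ref{th:sharp} hold in probability, with
\[
\Delta_\kappa\sim\frac{4\gamma(v)}{\|v\|_1^2}\,\frac{\ln\ln\ln n}{\sqrt{\alpha\ln n}} .
\]
\end{corollary}
\begin{proof}
We have $\mathbb E\|b\|_\LL^2\le\varphi_{\tau^2}(0)/n$, so $\varepsilon=\kappa+O_P(1/(n\kappa))$. This gives (i). In (ii), item 2 holds with probability tending to one if $a_0$ is small. The theorems apply to every sequence of noises satisfying item 2, hence uniformly over such noises.
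\end{proof}

Take $\kappa\asymp n^{-1/2}$, as in \cite{GDM}, and $d=3$. A pair in direction $(1,1,1)$ is resolved from $\Delta^{-8}$ observations, up to logarithmic factors. In direction $(1,0,0)$, the transition occurs at
\[
\ln n\sim\frac{32(1-r_1^2)\artanh r_1}{r_1}\left(\frac{\ln\ln(1/\Delta)}{\Delta}\right)^2 .
\]

\paragraph{Positioning relative to \cite{GDDM}}
The last display also applies when $d=1$. In the experiment of \cite{GDDM} the means are $\pm1$, so $\Delta\asymp1/u^0$. If $\tau,u_{\min},u_{\max}$ scale with $u^0$, the required sample size grows faster than any exponential of $(u^0)^2$, whereas $(u^0)^{12}$ is the order needed by moment methods \cite{HP}. This barrier belongs to the exact minimizer, so better optimization cannot remove it. The agreement with the observed flat curves is only qualitative, because that experiment uses a finite particle system and oracle tuning.

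\section{Discussion and open problems}\label{sec:disc}
Diagonal covariances make the resolution of the BLASSO depend on direction, and factor analysis describes this dependence. Three limitations remain.

\paragraph{Unequal covariances} The estimator ranges over all diagonal covariances, but our targets share one. The guarantees of \cite{GDM} do not have this restriction. We do not know what replaces realizability in general.

\paragraph{Larger clusters} For $k\ge3$ non-realizable means, Theorem \ref{th:log} places the resolution between $\Lambda^{-1}$ and $\Lambda^{-1/(2k-1)}$. The exact order is open, as is the critical case $\theta=1$ for $k=2$.

\paragraph{Range of the asymptotics} The negative results do not cover $\kappa\lesssim1/n$, or a window for the means too narrow for item 3. Also, a triple logarithm is nearly constant at practical sample sizes, so $\Delta_\kappa$ should not be used as a numerical prediction.

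\appendix
\section{Technical lemmas and definitions}
The positive constants $c,C$ may change from line to line. They depend on the fixed data and on fixed auxiliary parameters, but never on $\kappa,\Delta,b$ or $\X$. We write
\[
\sigma=\one-s,\qquad S=\sum_i\sigma_i,\qquad e_\lambda(t,\sigma)=\exp\Big(\lambda\cdot t-\tfrac12\sum_i\lambda_i^2\sigma_i\Big).
\]
For a polynomial $P$, let $\widetilde P(t,\sigma)=\exp(-\frac12\sum_i\sigma_i\partial_i^2)P(t)$. For compactly supported $\nu$,
\begin{equation}\label{eq:caloric}
\int\widetilde P\dd\nu=\int\widetilde P(z,\one)\,G\nu(z)\dd z,\qquad
\int e_\lambda\dd\nu=\int e_\lambda(z,\one)\,G\nu(z)\dd z .
\end{equation}

\subsection{Localization and moments}
In this subsection $|t_j^0|\le R$, $\varepsilon\le1/3$ and $J(\nu)\le J(\nu^0)$. Put $\mathcal R=\|G(\nu-\nu^0)\|_2$. Since $J(\nu^0)\le5\kappa$,
\begin{equation}\label{eq:basic}
\TV{\nu}\le C,\qquad \|Y-G\nu\|_2+\mathcal R\le C\sqrt\kappa .
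\end{equation}

\begin{lemma}[Localization]\label{lem:loc}
There exist $A_0,c_0>0$ with the following property. Let $\nu'$ be the restriction of $\nu$ to $\{|t|\le A_0\Lambda\}$, and let $\nu''=\nu-\nu'$. Then
\begin{align}
\Big|\int\widetilde P\dd(\nu'-\nu^0)\Big|&\le C_P(\mathcal R+\kappa)\Lambda^{\deg P+d}\quad\text{for every polynomial }P,\label{eq:mom}\\
\Big|\int e_\lambda\dd(\nu'-\nu^0)\Big|&\le C\kappa^{1/4}\quad\text{for }|\lambda|\le c_0\Lambda,\label{eq:lap}\\
\int w\dd\nu-4&\ge\int(S+c|\sigma|^2)\dd\nu'+c\TV{\nu''}-C(\mathcal R+\kappa)\Lambda^d.\label{eq:cost}
\end{align}
\end{lemma}
\begin{proof}
Let $L=A_0\Lambda$. On $\{|z|\le L/2\}$ we have $G\nu''\le Ce^{-cL^2}$. Elsewhere, we use $0\le G\nu''\le|G(\nu-\nu^0)|+G\nu^0$. For $A_0$ large, this gives $\|G\nu''\|_2\le\mathcal R+C\kappa$, so $\|G(\nu'-\nu^0)\|_2\le2\mathcal R+C\kappa$.

Apply \eqref{eq:caloric} to $\nu'-\nu^0$. On $\{|z|>2L\}$ we have $G\nu'+G\nu^0\le Ce^{-c|z|^2}$. This region contributes $O(\kappa)$ if $A_0$ is large and $c_0$ is small. On $\{|z|\le2L\}$ we use the Cauchy--Schwarz inequality. This yields \eqref{eq:mom}. It also yields \eqref{eq:lap}, by \eqref{eq:basic}, when $2A_0c_0\le1/8$.

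The Hessian of $w$ is positive definite, so $w\ge4+S+c|\sigma|^2$ on $\X_\infty$. Together with $w\ge c$ and \eqref{eq:mom} for $P=1$, this gives \eqref{eq:cost}.
\end{proof}

The next lemma is a multivariate form of a moment comparison of Wu and Yang \cite{WY}.

\begin{lemma}[Moment comparison]\label{lem:mc}
If $|\int t^\alpha\dd(\nu'-\nu^0)|\le\eta$ for all multi-indices with $|\alpha|\le2k$, then
\[
\BL{\nu-\nu^0}\le C\eta^{1/(2k)}+\int|\sigma|\dd\nu'+\TV{\nu''}.
\]
\end{lemma}
\begin{proof}
The masses are bounded, so we may assume $\eta\le1$. It suffices to bound $\int f\dd(\nu'-\nu^0)$ for a $1$-Lipschitz function $f$ of $t$ alone with $|f|\le1$. Mollify $f$ at scale $h=\eta^{1/(2k)}$. The result $f_h$ is within $Ch$ of $f$, and its derivatives of order at most $k$ are $O(h^{1-k})$. Write
\[
f_h(t)=f_h(t_1^0)+\sum_i(t-t_1^0)_i\int_0^1\partial_if_h\big(t_1^0+x(t-t_1^0)\big)\dd x .
\]
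Expand each integral in the same way at $t_2^0$, and continue up to $t_k^0$, as in Kergin interpolation. We obtain a polynomial $P$ of degree less than $k$, with coefficients $O(h^{1-k})$, such that $|f_h-P|\le Ch^{1-k}\prod_j|t-t_j^0|$. By assumption, $\int\prod_j|t-t_j^0|^2\dd\nu'\le C\eta$. By Cauchy--Schwarz, the total error is at most $C(h+h^{1-k}\sqrt\eta)\le Ch$.
\end{proof}

\subsection{Appell transform and bandwidth}
Let $T=\one-r^2$. For $g\in L^2$, or $g$ constant, let $\rho_g$ be the image of the signed measure $\varphi_T(z)(\varphi_{r^2}*g)(z)\dd z$ under $z\mapsto\lambda=z/T$. In particular, $\rho_1$ is a centered Gaussian measure. Write $\varphi_s=\varphi_{T-\sigma}*\varphi_{r^2}$ and expand the square in the exponent. For $s>r^2$ this gives
\begin{equation}\label{eq:appell}
(\varphi_s*g)(t)=E(t,\sigma)\int e_\lambda\Big(\frac{Tt}{T-\sigma},\frac{T\sigma}{T-\sigma}\Big)\dd\rho_g(\lambda),
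\qquad E(t,\sigma)=\frac{\varphi_{T-\sigma}(t)}{\varphi_T(0)} .
\end{equation}
The norm $\EN{\cdot}$ describes the values of $\lambda$ that can be reached with $\|g\|_2\lesssim\kappa^{-1/2}$.

\begin{lemma}[Bandwidth]\label{lem:band}
\textup{(i)} Suppose $\|g\|_2\le C\kappa^{-1/2}$ and $\TV{\rho_g}\le C$. For each $\eta>0$, the density of $\rho_g$ is $O(e^{-c|\lambda|^2})$ on $\{\EN{\lambda}\ge(1+\eta)\Lambda\}$.

\textup{(ii)} Fix $\xi$ with $\EN{\xi}<1$. There exists $g$ with $\|g\|_2\le C\kappa^{-1/2+c}$ and $\rho_g\ge0$, such that $\rho_g$ has density $\phi(\lambda-\Lambda\xi)+O(\kappa^ce^{-c|\lambda|^2})$. Here $\phi$ is a fixed centered Gaussian density.
\end{lemma}
\begin{proof}
Let $H_n$, $n\in\mathbb N^d$, be the orthonormal Hermite functions. They are uniformly bounded, and Mehler's formula \cite{Tha} states that, for $\beta\in(0,\infty)^d$,
\[
\sum_ne^{-2\beta\cdot n}H_n(x)H_n(x')=C_\beta\prod_i\exp\Big(-\frac{\tanh\beta_i}4(x_i+x_i')^2-\frac{\coth\beta_i}4(x_i-x_i')^2\Big).
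\]
Take $\beta=\artanh r$ and $x=z/\sqrt{Tr}=\lambda\sqrt{T/r}$, so that $\sum_i\beta_ix_i^2=\EN{\lambda}^2$. Let $Bg$ be the density of $\rho_g$, viewed as a function of $x$. The kernel of $BB^*$ is proportional to $\varphi_T(z)\varphi_{2r^2}(z-z')\varphi_T(z')$, hence to the Mehler kernel above. Therefore
\begin{equation}\label{eq:svd}
\min\Big\{\|g\|_2^2:Bg=\sum_nc_nH_n\Big\}=C\sum_nc_n^2e^{2\beta\cdot n}.
\end{equation}
For $0<\vartheta<1$, Cauchy--Schwarz and Mehler's formula also give
\begin{equation}\label{eq:pointwise}
\Big|\sum_nc_nH_n(x)\Big|^2\le C_\vartheta\exp\Big(-\sum_i\tanh(\vartheta\beta_i)x_i^2\Big)\sum_nc_n^2e^{2\vartheta\beta\cdot n}.
\end{equation}

\step{Proof of (i)} The coefficients of $Bg$ satisfy $|c_n|\le C$ and $\sum_nc_n^2e^{2\beta\cdot n}\le Ce^{\Lambda^2}$. Splitting at $2\beta\cdot n=\Lambda^2$ bounds the last sum in \eqref{eq:pointwise} by $C\Lambda^{2d}e^{\vartheta\Lambda^2}$. Choose $\vartheta$ so small that $\tanh(\vartheta\beta_i)\ge\vartheta\beta_i/(1+\eta)$ for all $i$. Then
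\[
|Bg|^2\le C\Lambda^{2d}\exp\big(\vartheta\Lambda^2-\vartheta\EN{\lambda}^2/(1+\eta)\big),
\]
which proves the claim.

\step{Proof of (ii)} Let $x_0$ correspond to $\lambda=\Lambda\xi$, and expand
\[
q_\infty(x)=H_0\big((x-x_0)/\sqrt2\big)=\sum_nc_nH_n(x/\sqrt2).
\]
By the generating function of the Hermite polynomials, $(c_n^2)$ is a product of Poisson laws with means $x_{0,i}^2/4$. Under this law, $\beta\cdot n$ has mean $\EN{\xi}^2\Lambda^2/4$. Pick $\eta>0$ with $\EN{\xi}^2<1-\eta$, and let $q$ be the partial sum over $\beta\cdot n\le(1-\eta)\Lambda^2/4$.

By Chernoff's bound, the omitted indices have probability at most $e^{-c\Lambda^2}$. By Cauchy--Schwarz, their contribution to $\sum_nc_n^2e^{2\vartheta\beta\cdot n}$ is at most $e^{-c\Lambda^2/2+C\vartheta\Lambda^2}$. For small $\vartheta$, \eqref{eq:pointwise} gives $|q-q_\infty|\le C\kappa^ce^{-c|x|^2}$. The same bound then holds for $q^2-q_\infty^2$.

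The function $q^2$ is $e^{-|x|^2/2}$ times a combination of monomials $x^n$ with $\beta\cdot n\le(1-\eta)\Lambda^2/2$. It thus lies in the span of the corresponding $H_n$, and its $L^2$ norm is bounded. By \eqref{eq:svd}, $q^2=Bg$ with $\|g\|_2\le C\kappa^{-(1-\eta)/2}$. A fixed multiple of $g$ has the required properties.
\end{proof}

\section{Proof of Theorem \ref{th:poly}}\label{app:poly}
Here $\lessapprox$ denotes an inequality up to a factor $C\Lambda^A$. Let $Q$ be a correlation matrix with $QV=0$.

\step{Control of the variances} Expanding $J(\nu)\le J(\nu^0)$ and using $\mathcal R\|b\|_2\le\mathcal R^2/4+\|b\|_2^2$, we get
\[
\int w\dd\nu-4\le\varepsilon-\mathcal R^2/(4\kappa).
\]
For $P=t^TQt$ we have $\widetilde P=t^TQt-S$, which vanishes on the target. Combining this with \eqref{eq:mom} and \eqref{eq:cost} gives
\[
\frac{\mathcal R^2}{4\kappa}+\int(t^TQt+c|\sigma|^2)\dd\nu'+c\TV{\nu''}\le\varepsilon+C(\mathcal R+\kappa)\Lambda^{d+2}.
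\]
Young's inequality absorbs the term in $\mathcal R$ on the right. Since $\kappa\le\varepsilon$, we obtain
\begin{equation}\label{eq:energy}
\mathcal R+\int(t^TQt+|\sigma|^2)\dd\nu'+\TV{\nu''}\lessapprox\varepsilon .
\end{equation}

\step{Realizable case} Let $P$ be a monomial of degree at most $2k$. On the support of $\nu'$ we have $|\widetilde P-P|\lessapprox|\sigma|$. By \eqref{eq:mom} and \eqref{eq:energy}, $|\int P\dd(\nu'-\nu^0)|\lessapprox\sqrt\varepsilon$. Lemma \ref{lem:mc} concludes.

\step{Strictly realizable case} For small $\eta>0$, the vector $\one-\eta\diag P_{V^\perp}$ belongs to $\mathcal K_V$. We may therefore take $Q\succeq\eta P_{V^\perp}$. Since $\mathcal K_V$ spans $\R^d$, there are also symmetric matrices $Q_i$ with $Q_iV=0$ whose diagonal is the $i$th coordinate vector. Set
\[
P_1=P-\tfrac12\sum_i(t^TQ_it)\,\partial_i^2P .
\]
Then $P_1-P$ vanishes to second order on $V$, and every $\partial_j^2P_1$ vanishes on $V$. Hence $|\widetilde{P_1}-P|\lessapprox|P_{V^\perp}t|^2+|\sigma|^2$ on the support of $\nu'$. Applying \eqref{eq:mom} to $P_1$ and using \eqref{eq:energy}, we get $|\int P\dd(\nu'-\nu^0)|\lessapprox\varepsilon$. Lemma \ref{lem:mc} again concludes. \qed

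\section{Analysis of the solution and of its certificate}\label{app:cert}
From now on Assumption \ref{as} holds, and $\nu',\nu''$ refer to $\nu=\nu^\star$. A term $O(\kappa^c)$ is negligible compared with any power of $\Delta$ or of $1/\Lambda$.

\subsection{Basic controls}
By \eqref{eq:basic} and \eqref{eq:mom}, the following identities hold up to $O(\kappa^c)$:
\begin{equation}\label{eq:E1}
\TV{\nu'}=1,\qquad\int t\dd\nu'=\Delta\int z\dd\Pi,\qquad\int(tt^T-\diag\sigma)\dd\nu'=\Delta^2\int zz^T\dd\Pi .
\end{equation}
Let $g^\star=(Y-G\nu^\star)/\kappa$, so that $\|g^\star\|_2\le C\kappa^{-1/2}$. The first variation of $J$ at $\nu^\star$ is $\kappa F$, where
\[
F(t,s)=w(s)-(\varphi_s*g^\star)(t).
\]
By optimality, $F\ge0$ on $\X$ and $\int F\dd\nu^\star=0$. Outside $\X$, item 3 gives $\varphi_s*Y<\kappa w$. Since $G\nu^\star\ge0$, it follows that $F\ge0$ on all of $\X_\infty$.

By convexity, $\kappa\int F\dd\nu^0\le J(\nu^0)-J(\nu^\star)\le\frac12\|b\|_2^2+\kappa(4-\int w\dd\nu^\star)$. With \eqref{eq:cost}, this gives
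\begin{equation}\label{eq:E2}
\int S\dd\nu'+c\TV{\nu''}+\int F\dd\nu^0\le C\kappa^c .
\end{equation}
The trace of the last identity in \eqref{eq:E1} shows that $\int S\dd\nu'\ge-C\Delta^2$. Therefore
\begin{equation}\label{eq:E3}
\TV{\nu''}+\int F\dd\nu^0\le C\Delta^2 .
\end{equation}

\begin{lemma}[Control of the variances]\label{lem:var}
Suppose $\Lambda\Delta\to\infty$. For some $C_1$ and all $i$,
\[
\int(\sigma_i+C_1\Delta/\Lambda)_-\dd\nu'\le C\Lambda^{-2},\qquad\int|\sigma|\dd\nu'\le C\Delta/\Lambda .
\]
\end{lemma}
\begin{proof}
Average \eqref{eq:lap} over the two vectors $\lambda$ of length $c_0\Lambda$ on the $i$th axis. Since $\cosh\ge1$, we get $\int e^{-c_0^2\Lambda^2\sigma_i/2}\dd\nu'\le e^{C\Lambda\Delta}$. The inequality $x_+\le e^x$ gives the first bound. The second follows from the first and \eqref{eq:E2}.
\end{proof}

\subsection{An iterated logarithm bound on the concavity of the certificate}
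Since $F(\cdot,r^2)\ge0$, the measure $\rho=w(r^2)\rho_1-\rho_{g^\star}$ is nonnegative. Let $\rho_0=(w(r^2)-4)\rho_1$, a fixed centered Gaussian measure, and define
\[
U(t,\sigma)=\int e_\lambda(t,\sigma)\dd(\rho-\rho_0)(\lambda).
\]
By \eqref{eq:appell}, $F=w-4+E\cdot U\big(\frac{Tt}{T-\sigma},\frac{T\sigma}{T-\sigma}\big)$. This change of variables is a local diffeomorphism at the origin. Moreover, $w-4=S+O(|\sigma|^2)$ and $E=1+O(|t|^2+|\sigma|)$. Thus $F\ge0$ implies that, in a fixed neighborhood of the origin,
\begin{equation}\label{eq:obstacle}
U(t,\sigma)\ge-S-C|\sigma|(|t|^2+|\sigma|).
\end{equation}
By \eqref{eq:E3}, we also have
\begin{equation}\label{eq:FU}
U(t_j^0,0)=F(t_j^0,\one)+O(\Delta^4)=O(\Delta^2).
\end{equation}
Write $0$ as a convex combination of the $t_j^0$. Apply Jensen's inequality to the integral against $\rho$, and a Taylor expansion to the integral against $\rho_0$. This gives $U(0,0)\le C\Delta^2$. In particular $\rho$ has bounded mass, so Lemma \ref{lem:band}(i) applies to $g^\star$. For each $\eta>0$,
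\begin{equation}\label{eq:tail}
\rho\text{ has density }O(e^{-c|\lambda|^2})\text{ on }\{\EN{\lambda}\ge(1+\eta)\Lambda\}.
\end{equation}

Let $h$ be a random scale with density proportional to $1/h$ on $[h_1,h_2]=[\Delta^{1/4},\Delta^{1/8}]$. Define
\[
\psi(\lambda)=\mathbb P(h|\lambda|\le1),\qquad M=\frac12\int\lambda\lambda^T(\psi\dd\rho-\mathrm d\rho_0).
\]

\begin{lemma}[Iterated logarithm]\label{lem:lil}
For every fixed $a\in\R^d$,
\[
a^TMa\ge-\frac{\|a\|_1^2+o(1)}{2\ln\ln(1/\Delta)} .
\]
\end{lemma}
\begin{proof}
At the point $(0,h_1^2\one)$, inequality \eqref{eq:obstacle} and the bound on $U(0,0)$ give $\int(1-e^{-h_1^2|\lambda|^2/2})\dd\rho\le Ch_1^2$. Hence
\begin{equation}\label{eq:apriori}
\int\min(|\lambda|^2,h_1^{-2})\dd\rho\le C .
\end{equation}
Fix $\eta\in(0,1)$. Let $K=(2-\eta)\ln\ln(1/\Delta)$ and $\sigma_i^a=|a_i|\,\|a\|_1/K$, and define
\[
\chi(\xi)=\cosh(\xi\cdot a)\,e^{-\frac12\sum_i\xi_i^2\sigma_i^a}-1,\qquad
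\chi_2(\xi)=\tfrac12(\xi\cdot a)^2-\tfrac12\sum_i\xi_i^2\sigma_i^a .
\]
By Cauchy--Schwarz, $(\xi\cdot a)^2\le K\sum_i\xi_i^2\sigma_i^a$, so $\chi\le e^{K/2}$. With a Taylor expansion on the unit ball, we get
\begin{equation}\label{eq:chi}
\chi(\xi)\le\chi_2(\xi)1_{|\xi|\le1}+Ce^{K/2}\min(1,|\xi|^4).
\end{equation}
Averaging \eqref{eq:obstacle} over the two points $(\pm ha,h^2\sigma^a)$ gives
\[
h^{-2}\int\chi(h\lambda)\dd\rho-\int\chi_2\dd\rho_0\ge-\|a\|_1^2/K-C\Delta^{1/4}.
\]
Insert \eqref{eq:chi} and take the expectation in $h$. We have
\[
\int_{h_1}^{h_2}\min(1,h^4|\lambda|^4)\,h^{-3}\dd h\le\min(|\lambda|^2,h_1^{-2}).
\]
By \eqref{eq:apriori}, the last term of \eqref{eq:chi} therefore contributes $O(e^{K/2}/\ln(1/\Delta))=o(1/K)$. We are left with
\[
a^TMa-\sum_iM_{ii}\sigma_i^a\ge-(\|a\|_1^2+o(1))/K .
\]
For the coordinate vectors, this shows that $M_{ii}\ge-C/K$. For general $a$, it then gives $a^TMa\ge-(\|a\|_1^2+o(1))/K$. Let $\eta\to0$.
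\end{proof}

\begin{lemma}[Lower bound on the certificate at the target]\label{lem:cmp}
Let $\bar\Pi$ be a centered probability measure on $\{z_1,\dots,z_k\}$ with covariance $\bar\Sigma$. Let $D$ be a diagonal matrix, bounded along the sequence. Suppose that, for some fixed $\eta>0$,
\begin{equation}\label{eq:dom}
\ln\int e^{\xi\cdot z}\dd\bar\Pi\ge\tfrac12\xi^TD\xi\qquad\text{whenever }\EN{\xi}\le(1+\eta)\Lambda\Delta .
\end{equation}
Then
\[
\Delta^{-2}\int F(\Delta z,\one)\dd\bar\Pi\ge\tr D+\tr\big(M(\bar\Sigma-D)\big)-C\Delta^{1/4}.
\]
\end{lemma}
\begin{proof}
Let $\Theta(\lambda)=\int e^{\Delta\lambda\cdot z}\dd\bar\Pi-e^{\Delta^2\lambda^TD\lambda/2}$. Then
\[
\int U(\Delta z,0)\dd\bar\Pi=U(0,-\Delta^2\diag D)+\int\Theta\,(\psi\dd\rho-\mathrm d\rho_0)+\int\Theta\,(1-\psi)\dd\rho .
\]
By \eqref{eq:obstacle}, the first term is at least $\Delta^2\tr D-C\Delta^4$. Since $\psi$ vanishes for $|\lambda|>\Delta^{-1/4}$, a Taylor expansion shows that the second is $\Delta^2\tr(M(\bar\Sigma-D))+O(\Delta^{9/4})$. The third is at least $-C\kappa^c$, by \eqref{eq:dom} and \eqref{eq:tail}. We conclude with \eqref{eq:FU}.
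\end{proof}

\section{Proof of Theorem \ref{th:log}}\label{app:log}
After a translation, $\Pi$ is centered.

\step{Proof of (i)} On bounded sets, $\ln\int e^{\xi\cdot z}\dd\Pi\ge c\,\xi^T\Sigma\xi$. Since $D^\star\preceq\Sigma$, condition \eqref{eq:dom} holds for $\bar\Pi=\Pi$ and $D=\alpha D^\star$, with a fixed small $\alpha\in(0,1)$. The matrix $\Sigma-\alpha D^\star$ is fixed and positive semidefinite. Lemmas \ref{lem:lil} and \ref{lem:cmp}, together with \eqref{eq:E2}, give
\begin{equation}\label{eq:gain}
\int S\dd\nu'+c\TV{\nu''}\le-\Delta^2(\alpha\tr D^\star-o(1)).
\end{equation}
By \eqref{eq:E1}, $\int|t/\Delta|^2\dd\nu'\le\tr\Sigma-\alpha\tr D^\star+o(1)$. The function $f=\Delta\min(|t/\Delta|^2,\max_j|z_j|^2)$ is bounded and Lipschitz, uniformly in $\Delta$. Using \eqref{eq:E3}, we get $\int f\dd(\nu^0-\nu^\star)\ge\Delta(\alpha\tr D^\star-o(1))$. Since $\tr D^\star>0$, the target is unresolved.

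\step{Proof of (ii)} Near the origin, $\ln\int e^{\xi\cdot z}\dd\Pi=(\frac12+O(|\xi|))\,\xi^T\Sigma\xi$. Hence \eqref{eq:gain} holds for every $\alpha\in(0,1)$. Let $D_\kappa=-\Delta^{-2}\diag\int\sigma\dd\nu'$. By \eqref{eq:E1} and \eqref{eq:gain},
\[
D_\kappa\preceq\Sigma+o(1)I,\qquad\tr D_\kappa\ge\tr D^\star+c\Delta^{-2}\TV{\nu''}-o(1).
\]
So $D_\kappa$ is bounded, and each of its limit points solves \eqref{eq:mtfa}. Therefore $D_\kappa\to D^\star$ and $\TV{\nu''}=o(\Delta^2)$, which proves the claim.

\step{Proof of (iii)} Let $P_0=\prod_j|t-t_j^0|^2$, and let $P$ be $P_0$ or a monomial of degree at most $2k$. Since $\sigma$ is bounded,
\[
|\widetilde P-P|\le C|\sigma|(1+|t|^{2k-2})\le C'|\sigma|+\tfrac12P_0 .
\]
Taking $P=P_0$ in \eqref{eq:mom} and using Lemma \ref{lem:var}, we get $\int P_0\dd\nu'\le C\Delta/\Lambda$. The same inequality then shows that Lemma \ref{lem:mc} applies with $\eta=C\Delta/\Lambda$. The error is $O((\Delta/\Lambda)^{1/(2k)}+\Delta^2)=o(\Delta)$. \qed

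\section{Proof of Theorem \ref{th:sharp}}\label{app:sharp}
\paragraph{Roadmap of the proof}
We rescale the solution and pass to a weak limit. We then bound $\int S\dd\nu'$ from below in terms of this limit, and from above by means of the certificate. Comparing the two bounds identifies the limit.

It suffices to argue along subsequences. If $\Lambda\Delta$ is bounded, then $\theta=0$ and Theorem \ref{th:log}(i) applies. We thus assume $\Lambda\Delta\to\infty$. Write $\gamma=\gamma(v)$ and $m=a_+-a_-$. Since $\ln\ln\Lambda\sim\ln\ln\ln(1/\kappa)$,
\begin{equation}\label{eq:theta}
\frac{\Lambda\Delta\|v\|_1^2}{4\ln\ln\Lambda}\longrightarrow\theta\gamma .
\end{equation}

\subsection{The rescaled limit}
Set $z=t/\Delta$ and $\zeta=\Lambda\sigma/(2\Delta)$. By Lemma \ref{lem:var}, $\int|\zeta|\dd\nu'\le C$, and the negative parts of the $\zeta_i$ are uniformly integrable. By \eqref{eq:E1},
\begin{equation}\label{eq:second}
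\int zz^T\dd\nu'\longrightarrow vv^T .
\end{equation}
Along a subsequence, the image of $\nu'$ under $(z,\zeta)$ converges weakly to a probability measure $\bar\nu$. By \eqref{eq:second}, $z=pv$ on its support, with $p\in\R$. By \eqref{eq:E1} and uniform integrability, $\int p\dd\bar\nu=m$.

Fix $\xi$ with $\EN{\xi}<1$, and take $g$ from Lemma \ref{lem:band}(ii). Since $\rho_g\ge0$, we have $\varphi_s*g\ge0$ on $\X_\infty$. By \eqref{eq:appell}, uniformly for $(z,\zeta)$ in a compact set,
\[
(\varphi_s*g)(t)=\exp\Big(\Lambda\Delta\Big(\xi\cdot z-\sum_i\xi_i^2\zeta_i+o(1)\Big)\Big).
\]
Here we used $|t|+\Lambda|\sigma|=o(1)$ and $\kappa^ce^{C\Lambda\Delta}\to0$. Since $\|g\|_2\mathcal R=O(\kappa^c)$, it follows that
\[
\int\varphi_s*g\dd\nu^\star\le\int\varphi_s*g\dd\nu^0+O(\kappa^c)\le e^{\Lambda\Delta(|\xi\cdot v|+o(1))}.
\]
As $\Lambda\Delta\to\infty$, every point of the support of $\bar\nu$ satisfies $p\,\xi\cdot v-\sum_i\xi_i^2\zeta_i\le|\xi\cdot v|$. Using both signs of $\xi$ and continuity, we obtain
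\[
-\sum_i\xi_i^2\zeta_i\le(1-|p|)\,|\xi\cdot v|\qquad\text{for all }\EN{\xi}\le1 .
\]
Letting $\xi\to0$ along $v$ gives $|p|\le1$. If $|p|=1$, the inequality gives $\zeta\ge0$. If $|p|<1$, the matrix $-\diag\zeta/(1-|p|)$ is feasible in \eqref{eq:gamma}. In both cases,
\begin{equation}\label{eq:wall}
|p|\le1,\qquad\sum_i\zeta_i\ge-\gamma(1-|p|)\qquad\text{on the support of }\bar\nu .
\end{equation}

\subsection{Lower bound: the cost of the escaping variance}
Choose $\mathfrak s\in\{\pm1\}^d$ with $\mathfrak s\cdot v=\|v\|_1$, and put $X=\mathfrak s\cdot t$. For $1\le l\le1/\Delta$, apply \eqref{eq:lap} with $\lambda=\pm l\mathfrak s$. Using $e^{-l^2S/2}\ge1-l^2S/2$, \eqref{eq:E1} and \eqref{eq:E2}, we get
\begin{equation}\label{eq:cosh}
\int(\cosh(lX)-1)\,e^{-l^2S/2}\dd\nu'\le Cl^2\Delta^2 .
\end{equation}
Fix $\eta>0$, and let $K=(2+\eta)\ln\ln\Lambda$ and $\mathcal B=\{X^2>KS\}$. On $\mathcal B\cap\{1\le l|X|\le K\}$ we have $l^2S\le l|X|$. There, the integrand in \eqref{eq:cosh} is at least $ce^{l|X|/2}$.

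Fix $A>\max(4,\|v\|_1)$. We bound $\Delta^{-2}\int_{\mathcal B}X^2\dd\nu'$ over three ranges, with constants independent of $A$.
\begin{itemize}
\item On $A\Delta<|X|\le K\Delta$, take $l=1/\Delta$. The contribution is at most $CA^2e^{-A/2}$.
\item The range $K\Delta<|X|\le K$ is covered by $O(K\ln(1/\Delta))$ shells $\{K-1\le l|X|\le K\}$ with $1\le l\le1/\Delta$. Each contributes at most $CK^2e^{-K/2}$. Since $1/\Delta\le\Lambda$, the total is $O(K^3(\ln\Lambda)^{-\eta/2})=o(1)$.
\item On $|X|>K$, take $l=1$ in \eqref{eq:cosh} and use $S\le d$. The contribution is $O(K^2e^{-K})=o(1)$.
\end{itemize}
By \eqref{eq:second} and weak convergence, $\Delta^{-2}\int_{|X|>A\Delta}X^2\dd\nu'\to\|v\|_1^2\int(1-p^2)\dd\bar\nu$. Outside $\mathcal B$ we have $S\ge X^2/K$. Therefore
\[
\frac\Lambda{2\Delta}\int_{|X|>A\Delta}S_+\dd\nu'\ge\frac{\Lambda\Delta}{2K}\Big(\|v\|_1^2\int(1-p^2)\dd\bar\nu-CA^2e^{-A/2}-o(1)\Big)_+ .
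\]
The set $\{|X|>A\Delta\}$ has vanishing mass. By uniform integrability, the negative part of $\Lambda S/(2\Delta)=\sum_i\zeta_i$ contributes $o(1)$ on it. On the complement, Fatou's lemma and \eqref{eq:wall} give
\[
\liminf\frac\Lambda{2\Delta}\int_{|X|\le A\Delta}S\dd\nu'\ge-\gamma\int(1-|p|)\dd\bar\nu .
\]
Add these bounds, use \eqref{eq:theta}, and let $A\to\infty$ and $\eta\to0$. For every finite $\theta'\in[0,\theta]$, we obtain
\begin{equation}\label{eq:lower}
\liminf\frac\Lambda{2\Delta}\int S\dd\nu'\ge\gamma\int(1-|p|)\big(\theta'-1+\theta'|p|\big)\dd\bar\nu .
\end{equation}

\subsection{Upper bound below the threshold}
Suppose $\theta<1$, so that $\ln\ln(1/\Delta)\sim\ln\ln\Lambda$. Let $D_1$ attain the maximum in \eqref{eq:gamma}. For small $\eta>0$, set $D_0=(1-2\eta)D_1-\eta I$. For some constant $A_1$,
\[
\xi^TD_0\xi\le(1-2\eta)\EN{\xi}|\xi\cdot v|-\eta|\xi|^2\le A_1(\xi\cdot v)^2 .
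\]
We apply Lemma \ref{lem:cmp} with $\bar\Pi=\frac12(\delta_v+\delta_{-v})$ and $D=2D_0/(\Lambda\Delta)$. To check \eqref{eq:dom}, let $\EN{\xi}\le(1+\eta)\Lambda\Delta$ and $x=|\xi\cdot v|$. Once $\Lambda\Delta$ is large,
\[
\tfrac12\xi^TD\xi\le\min\Big\{(1-\eta)x,\ \frac{A_1x^2}{\Lambda\Delta}\Big\}\le\ln\cosh x .
\]
Next, write
\[
vv^T-D=\Big(1-\frac{2A_1}{\Lambda\Delta}\Big)vv^T+\frac2{\Lambda\Delta}\,(A_1vv^T-D_0).
\]
The matrix $A_1vv^T-D_0$ is fixed and positive semidefinite. Lemma \ref{lem:lil} thus gives
\[
\tr\big(M(vv^T-D)\big)\ge-\frac{\|v\|_1^2+o(1)}{2\ln\ln\Lambda}.
\]
By Lemma \ref{lem:cmp} and \eqref{eq:theta},
\[
\frac\Lambda{2\Delta}\int F(\Delta z,\one)\dd\bar\Pi\ge\tr D_0-\theta\gamma-o(1).
\]
Since $F\ge0$ and $\Pi\ge2a_-\bar\Pi=(1-m)\bar\Pi$, we can insert this into \eqref{eq:E2}. Letting $\eta\to0$ yields
\begin{equation}\label{eq:upper}
\limsup\frac\Lambda{2\Delta}\int S\dd\nu'\le-\gamma(1-m)(1-\theta).
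\end{equation}

\subsection{Assembling the bounds}
\step{Case $\theta>1$} By \eqref{eq:E2}, the left-hand side of \eqref{eq:lower} is nonpositive. For $\theta'>1$, the integrand on the right is positive unless $|p|=1$. Hence $p\in\{\pm1\}$ almost surely. Since $p$ has mean $m$, its law is $a_+\delta_1+a_-\delta_{-1}$.

\step{Case $\theta<1$} Comparing \eqref{eq:upper} with \eqref{eq:lower} for $\theta'=\theta$ gives
\[
(1-\theta)\Big(\int|p|\dd\bar\nu-m\Big)+\theta\int|p|(1-|p|)\dd\bar\nu\le0 .
\]
Both terms are nonnegative, so both vanish. The first forces $p\ge0$ almost surely. If $\theta>0$, the second forces $p\in\{0,1\}$, and the law of $p$ is $(1-m)\delta_0+m\delta_1$.

\step{Conclusion} By \eqref{eq:second}, the normalized law of $z$ under $\nu'$ converges to the law of $pv$ in Wasserstein-1 distance. Moreover, $\int|\sigma|\dd\nu'$, $\TV{\nu''}$ and $\TV{\nu'}-1$ are all $o(\Delta)$. Hence $\nu^\star$ is within $o(\Delta)$, in $\BL{\cdot}$, of the law of $(\Delta pv,\one)$ under $\bar\nu$. This proves the statements for $\theta>1$ and for $0<\theta<1$.

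Finally, for any $\theta<1$, the test function $f=(\Delta|v|-|t+\Delta v|)_+$ vanishes at $t=\Delta pv$ whenever $p\ge0$, whereas $\int f\dd\nu^0=a_-\Delta|v|$. The target is therefore unresolved. \qed

\end{document}
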